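\documentclass[a4paper,10pt]{amsart}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}


\begin{document}

\title[The M/G/1 Queue with Truncated Service]{Short Proofs of Two Spectral Gap Theorems for the M/G/1 Queue with Truncated Service}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the workload of an M/G/1 queue in which work beyond the capacity $1$ is discarded, and give short proofs of two theorems of Kolb, Stadje and W\"ubker. The first bounds the spectral gap from below, uniformly in the arrival rate, when service times are at least $\beta$ with probability at least $p$, for fixed $\beta,p\in(0,1]$. We obtain it, with the original constant, from a bound involving only the net input at one time. The second says that no positive lower bound holds for all arrival rates and service distributions. It follows from one integration: for suitable arrival rates and exponential service times, a cosine is an exact eigenfunction of the workload process.
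\end{abstract}

\maketitle

\section{Introduction}
This paper is concerned with the speed at which the workload $V_t^x$ of a finite-capacity queue, started at $x\in[0,1]$, approaches its invariant distribution $\nu$. The quantities of interest are
\begin{equation}\label{d}
d(t)=\sup_{x\in[0,1]}\|\PP(V_t^x\in\cdot)-\nu\|_{TV},
\qquad
\rho=\limsup_{t\to\infty}d(t)^{1/t},
\end{equation}
where $\|P-Q\|_{TV}$ is the supremum of $|P(B)-Q(B)|$ over Borel sets $B$. As in \cite{KSW}, the number $1-\rho$ is called the \emph{spectral gap}. Customers arrive at the epochs $T_1<T_2<\dots$ of a Poisson process $N_t$ of rate $\lambda>0$, and $T_0=0$. Their service times $S_1,S_2,\dots$ are i.i.d., independent of the arrivals, and have a law $G$ in the set $\mathcal G$ of distributions on $(0,\infty)$. We write $\rho=\rho(G,\lambda)$.

\medskip
{\bf The model: truncated service.} The server works at unit speed, and work that does not fit into a buffer of size $1$ is lost. Thus $V_0^x=x$ and, for $n\ge1$,
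\begin{equation}\label{model}
V_t^x=\begin{cases}
\max[V^x_{T_{n-1}}-(t-T_{n-1}),\,0], & T_{n-1}\le t<T_n,\\
\min[V^x_{T_n-}+S_n,\,1], & t=T_n.
\end{cases}
\end{equation}
This is Model 1 of \cite{KSW}. The second model of that paper is not treated here.

\medskip
The classical transform analysis of this queue can be found in \cite[Ch.~III.5]{Co}; for recent results on its transient law, with more general input, see \cite{MRS}. Convergence rates for stochastically ordered processes were obtained by coupling in \cite{LMT}. Related spectral problems are solved in \cite{GW} for Brownian motion reflected at two barriers, and in \cite{Be} for a class of L\'evy processes killed on leaving an interval.

The closest work is that of Kolb, Stadje and W\"ubker \cite{KSW}, whose main result has two halves. Their Theorem 2 gives a lower bound for the gap that is uniform in $\lambda$ and in all $G$ with $G(\beta,1]\ge p$. Their Theorem 3 states that the infimum of the gap over all $\lambda$ and $G$ is zero. (Numbers and comments refer to the arXiv version. The abstract of the journal version no longer mentions the second half; we have not seen the text of that version.) The first half is derived there from hitting times, a comparison queue and the asymptotics of a Poisson sum. The argument for the second uses an embedded random walk, Doob's inequality and the central limit theorem, and its last step is incomplete (see Section \ref{no}). We know of no other proofs of these statements.

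For the first half we keep two ideas of \cite{KSW}: the coupling by common input, and the use of an arrival-free interval when $\lambda$ is small. The rest is replaced by one application of Markov's inequality. For the second half we use an eigenfunction. Bounding the distance to equilibrium from below in this way is standard \cite[Ch.~12]{LPW}, and trigonometric eigenfunctions are familiar from reflected Brownian motion. The observation made here is that $G$ and $\lambda$ can be fitted to the function $\cos bx$ so that neither boundary produces an error term. No coupling, stopping time or limit theorem is then needed.

Section \ref{coupling} contains the coupling bound, and Section \ref{yes} the uniform estimate. Section \ref{no}, which uses neither, shows that uniformity fails in general. Section \ref{special} is a complement on the constant service times considered in \cite{KSW}.

\section{Analysis of the model}

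\subsection{The invariant distribution and a coupling bound}\label{coupling}
If nobody arrives during $(0,1]$, then $V_1^x=0$ for every $x$. Hence the transition kernel $P_1$ contracts the total variation distance between probability measures by the factor $1-e^{-\lambda}$ and has a unique fixed point $\nu$ (Doeblin's argument). Each $\nu P_t$ is again a fixed point of $P_1$, so $\nu$ is the unique invariant distribution.

Let
\[
X_t=S_1+\dots+S_{N_t}-t
\]
be the net input up to time $t$.

\begin{lemma}\label{net}
For every $t>0$ we have $\rho^{\,t}\le\PP(|X_t|<1)$.
\end{lemma}

\begin{proof}
Use the same arrivals and service times for all initial states. By \eqref{model}, every path lies between $V^0$ and $V^1$, and paths that meet stay together. Suppose that $V_t^0<V_t^1$. Then, up to time $t$, the path $V^0$ has stayed below $1$ and has lost no work, while $V^1$ has stayed above $0$ and has been served without interruption. Therefore
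\[
X_t\le V_t^0<V_t^1\le 1+X_t ,
\]
and since both workloads lie in $[0,1]$, we get $|X_t|<1$.

So an interval of length $t$ fails to merge all paths with probability at most $q=\PP(|X_t|<1)$, and the inputs in disjoint intervals are independent. Comparing $V^x$ with a path whose initial state is drawn independently from $\nu$, we obtain $d(s)\le q^{\lfloor s/t\rfloor}$ for $s\ge t$. Now take $s$th roots and let $s\to\infty$.
\end{proof}

\subsection{A uniform bound for the spectral gap}\label{yes}
Fix $\beta,p\in(0,1]$ and let $\lambda_0$ be the solution in $(1/(p\beta),\infty)$ of
\begin{equation}\label{lambda0}
1-e^{-\lambda}=(\lambda p)^{1/\beta}e^{1-\lambda p}.
\end{equation}
There is exactly one, because on this half-line the left side increases within $(0,1)$, while the right side decreases to $0$ from its global maximum, which is at least $1$.

\begin{theorem}\label{uniform}
If $G[\beta,\infty)\ge p$, then $\rho(G,\lambda)\le 1-e^{-\lambda_0}$ for every $\lambda>0$.
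\end{theorem}

\begin{proof}
Let $\lambda\le\lambda_0$. Since $X_1=-1$ with probability $e^{-\lambda}$, Lemma \ref{net} with $t=1$ gives $\rho\le1-e^{-\lambda}\le1-e^{-\lambda_0}$.

Let $\lambda>\lambda_0$, and define $\theta>0$ by $e^{\theta\beta}=\lambda_0p$. Then
\[
\lambda\,\EE(1-e^{-\theta S_1})\ge\lambda_0p\,(1-e^{-\theta\beta})=\lambda_0p-1 .
\]
By Lemma \ref{net}, Markov's inequality and \eqref{lambda0},
\begin{align*}
\rho^{\,t}\le\EE e^{\theta(1-X_t)}
&=e^{\theta}\exp\bigl(t\,[\theta-\lambda\,\EE(1-e^{-\theta S_1})]\bigr)\\
&\le e^{\theta}\bigl(e^{\theta}e^{1-\lambda_0p}\bigr)^t
=e^{\theta}(1-e^{-\lambda_0})^t .
\end{align*}
Take $t$th roots and let $t\to\infty$.
\end{proof}

{\bf Remarks.} 1. Theorem \ref{uniform} contains Theorem 2 of \cite{KSW}, with the same $\lambda_0$. Indeed, the hypothesis $G(\beta,1]\ge p>0$ made there forces $\beta<1$, $p\le1$ and $G[\beta,\infty)\ge p$.

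2. The lower bound $e^{-\lambda_0}$ for the gap is less than $e^{-1/(p\beta)}$. Under the same hypothesis, Lemma \ref{net} also gives a bound polynomial in $p\beta$, without any case distinction. We may assume $S_n\le1$, since replacing $S_n$ by $\min[S_n,1]$ does not change \eqref{model}. Let $t\ge1$ be an integer. The sum $S_1+\dots+S_n$ can lie in $(t-1,t+1)$ only if $n\ge t$. For such $n$, Stirling's inequality gives $\PP(N_t=n)\le n^ne^{-n}/n!\le(2\pi t)^{-1/2}$, whatever the value of $\lambda$. After entering this interval, the sum has left it once $\lceil2/\beta\rceil$ further terms of size at least $\beta$ have been added. Its mean number of visits is thus at most $\lceil2/\beta\rceil/p\le3/(p\beta)$. Summing over the values of $N_t$ yields $\rho^{\,t}\le3/(p\beta\sqrt{2\pi t})$, and the choice $t=\lceil6/(p\beta)^2\rceil$ gives
\[
\rho(G,\lambda)\le 2^{-(p\beta)^2/7}\qquad\text{for all }\lambda>0 .
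\]

\subsection{No bound holds for all arrival rates and service distributions}\label{no}
We use Dynkin's formula in the following form. If $f\in C^1[0,1]$ and $f'(0)=0$, then
\begin{equation}\label{dynkin}
\EE f(V_t^x)=f(x)+\int_0^t\EE\,Lf(V_s^x)\,ds ,
\end{equation}
where
\begin{equation}\label{L}
Lf(x)=-f'(x)+\lambda\int_x^1f'(y)\,\PP(S_1>y-x)\,dy .
\end{equation}
Indeed, between arrivals $f(V_s^x)$ changes at rate $-f'(V_s^x)$; this includes idle periods, because $f'(0)=0$. Arrivals occur at rate $\lambda$, and one that finds the workload $x$ changes $f$ on average by $\EE f(\min[x+S_1,1])-f(x)$, which is the integral in \eqref{L}.

\begin{theorem}\label{nonuniform}
For $b\in(\pi/2,\pi)$ define the positive numbers
\[
\gamma=-b\tan b,\qquad \mu=b^2/\gamma,\qquad \lambda=\mu+\gamma ,
\]
and let $G$ be exponential with mean $1/\mu$. Then $d(t)\ge\frac12e^{-\gamma t}$ for all $t\ge0$. Consequently,
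\[
\inf_{G\in\mathcal G,\ \lambda>0}\bigl(1-\rho(G,\lambda)\bigr)=0 .
\]
\end{theorem}

\begin{proof}
Let $f(x)=\cos bx$, so that $f'(0)=0$, and put
\[
h(x)=\gamma f(x)-f'(x)=\gamma\cos bx+b\sin bx .
\]
The choice of $\gamma$ gives $h(1)=0$, and the choices of $\mu$ and $\lambda$ give
\[
h'-\mu h=(\gamma+\mu)f'+(b^2-\mu\gamma)f=\lambda f' .
\]
Hence
\[
Lf(x)=-f'(x)+\Bigl[e^{-\mu(y-x)}h(y)\Bigr]_{y=x}^{y=1}=-f'(x)-h(x)=-\gamma f(x),
\]
and \eqref{dynkin} yields
\begin{equation}\label{eigen}
\EE f(V_t^x)=e^{-\gamma t}f(x).
\end{equation}
Integrating \eqref{eigen} against the invariant law shows that $\int f\,d\nu=0$. Since $f(0)=1$ and $|f|\le1$, it follows that
\[
e^{-\gamma t}=\EE f(V_t^0)-\int f\,d\nu\le2\,d(t).
\]
Thus $e^{-\gamma}\le\rho\le1$. Finally, $\gamma\to0$ as $b\uparrow\pi$.
\end{proof}

{\bf Remark.} The last assertion is Theorem 3 of \cite{KSW}. The argument given there ends with the statement that, for each fixed $t$, the largest distance $\bar d(t)$ between the laws of $V_t^x$ and $V_t^y$ tends to $1$ along a family of queues. This alone does not control $\rho$, for which $t\to\infty$ comes first. For example, the deterministic motion $\max[x-\epsilon t,0]$ on $[0,1]$ has $\bar d(t)=1$ for $t<1/\epsilon$, and yet $\rho=0$ for every $\epsilon>0$. The bound in Theorem \ref{nonuniform} holds for all $t$ at once, so no limits are interchanged.

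\subsection{A special case}\label{special}
Both theorems are now proved. We add that the gap also tends to zero along the family proposed in \cite{KSW}, namely small constant service times at traffic intensity one.

\medskip
{\bf Example.} Let $0<\epsilon<1/2$, $G=\delta_\epsilon$ and $\lambda=1/\epsilon$. Put
\[
u=2\pi\epsilon,\qquad a=\frac1\epsilon\log\frac{u}{\sin u}>0,\qquad
\kappa=a+\frac{1-u\cot u}{\epsilon}.
\]
For $z=a+2\pi i$ we have $e^{\epsilon z}=u\cot u+iu$, so that
\[
\EE e^{zX_t}=\exp\bigl(t\,[\lambda(e^{\epsilon z}-1)-z]\bigr)=e^{-\kappa t}.
\]
Hence $M_t=e^{\kappa t+aX_t}\cos(2\pi X_t)$, the real part of Wald's exponential martingale, is a martingale. Let $\tau=\inf\{t:|X_t|\ge1/4\}$. If $\tau<\infty$, then $X_\tau\in\{-1/4\}\cup[1/4,3/4]$, and so $M_\tau\le0$. Optional stopping gives
\[
1=\EE M_{\min[t,\tau]}\le e^{\kappa t+a/4}\,\PP(\tau>t).
\]
With common input, $V_t^{3/4}-V_t^{1/4}$ is nonnegative. On $\{\tau>t\}$ it equals $1/2$, since neither path has touched the boundary. Each of the two means differs from the mean of $\nu$ by at most $d(t)$, and therefore
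\[
2\,d(t)\ge\EE V_t^{3/4}-\EE V_t^{1/4}\ge\tfrac12\,\PP(\tau>t)\ge\tfrac12\,e^{-a/4}e^{-\kappa t}.
\]
We conclude that $1-\rho(\delta_\epsilon,1/\epsilon)\le\kappa=2\pi^2\epsilon+O(\epsilon^3)$ as $\epsilon\to0$.

\end{document}
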